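# Querying the Predictor Removes the Dimension from the Unlabeled Error of Prediction-Powered Regression under Gaussian and Related Designs

Claude

*Autonomous unpublished manuscript*

## 1 Preliminaries

Let $(X,Y)\in\mathbb R^d\times\mathbb R$, with $\Sigma=\mathbb E[XX^\top]$ invertible and unknown. The target and its residual are

$$\theta^\star=\Sigma^{-1}\mathbb E[XY],\qquad \varepsilon=Y-X^\top\theta^\star .$$

The linear model need not be correct. The data are $n$ labeled pairs and $N\ge0$ unlabeled covariate vectors, all independent. Put $M=n+N$, and let $W\in\mathbb R^{M\times d}$ stack all the covariates.

The black-box predictor $f:\mathbb R^d\to\mathbb R$ is fixed. It can be evaluated at any point, observed or not, and we call each evaluation a *query*. Define

$$\beta=\Sigma^{-1}\mathbb E[Xf(X)],\qquad g(X)=f(X)-X^\top\beta,\qquad r(X)=f(X)-X^\top\theta^\star .$$

**Resampled PPI estimator.** A *resampler* is a randomized map, free of unknown parameters, that turns $W$ into an $m\times d$ matrix. Its rows must be exchangeable given $W$ and, unconditionally, i.i.d. copies of $X$. Apply it $B$ times independently to the same $W$. Let $\tilde P$ average over the $q=mB$ rows produced, and let $P_n$ average over the labeled sample. For fixed $\lambda\in[0,1]$, the estimator $\hat\theta$ minimizes

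$$L(\theta)=\tfrac12P_n(Y-X^\top\theta)^2+\tfrac\lambda2(\tilde P-P_n)\big(f(X)-X^\top\theta\big)^2. \tag{1}$$

This takes $n+q$ queries. Randomly permuting the rows of $W$ gives ordinary prediction-powered inference (PPI) with pooled covariates.

**Results.** The note [1] bounds the error of ordinary PPI by a labeled term of order $\sqrt{d/n}$ and an unlabeled term of order $\sqrt{d/N}$. We ask whether the second term is necessary. Let $\eta\le\sigma$ bound the $L^4$ norms of $Y-f(X)$ and $\varepsilon$, respectively.

- For centered Gaussian covariates with unknown covariance, $n\ge Cd$ and $Q$ queries, the minimax squared error at constant confidence has order
$$\frac{\eta^2d}{n}+\frac{\sigma^2d}{n+Q}+\frac{\sigma^2}{n+N}.$$
The last term has no factor $d$. With enough queries, no unlabeled data are needed once $d\ge\sigma^2/\eta^2$. Every method that evaluates $f$ only at observed covariates pays $\sigma^2d/(n+N)$ (Theorem 3).
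- The upper bound extends to smooth, strongly log-concave designs known up to a quadratic exponential tilt, provided also $M\ge Cd\log(2d)$. It extends as well to weakly dependent binary Bayesian networks with a known graph (Theorem 1).
- For well-conditioned Gaussian designs, the term $\sigma^2/M$ is attainable with polynomially many queries for every $M\ge3$, however large $d$ is (Theorem 2).
- Some restriction on the design is necessary. Over all sub-Gaussian designs, no number of queries removes the factor $d$ (Theorem 3).

**Earlier work.** The loss (1) comes from [2, 3], and its stratified form from [4]. The efficiency and minimax theory of PPI and semi-supervised regression [5–8] concerns estimators built from the observed covariates. Resampling given a sufficient statistic is classical. It underlies unbiased estimation of normal functionals [9], rotation tests [10] and conditional knockoffs [11]. Closest in spirit is floodgate [12], which queries a black box at such resampled covariates to assess variable importance. Our network resampler is a product-form estimator [13]. To our knowledge, the dimension-free bounds for the whole coefficient vector and the resulting minimax rates are new.

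**Conventions.** Errors are measured in $\|v\|_\Sigma=(v^\top\Sigma v)^{1/2}$. We write $|\cdot|$ for Euclidean and Hilbert–Schmidt norms, and $\|\cdot\|_p$ for $L^p$ norms. The letter $x$ denotes $X$ in linear coordinates where $\mathbb E[xx^\top]=I$, so that $\|\cdot\|_\Sigma$ becomes $|\cdot|$. Constants $c,C$ depend only on the parameters $K_X,\kappa,p$ introduced below.

## 2 Finite-Sample Error Bound for the Resampled PPI Estimator

**Assumptions.**

(A1) $\|v^\top x\|_{\psi_2}\le K_X$ for every unit vector $v$, and $n\ge Cd$.

(A2) $\eta_\lambda:=\|\varepsilon-\lambda r\|_4$ and $\nu:=\|g\|_4$ are finite.

(A3) The design follows one of three models.

**(G) Gaussian.** $X\sim N(0,\Sigma)$. The resampler returns $OW$, with $O$ a Haar orthogonal $M\times M$ matrix.

**(T) Quadratic tilt.** $X=(1,Z)$, and $Z$ has density proportional to $p_0e^{\varphi}$. Here $p_0$ is known and $\varphi$ is an unknown polynomial of degree at most two. The standardized vector $z$ has density $e^{-U}$, with $U\in C^2$ and $\kappa^{-1}I\preceq\nabla^2U\preceq\kappa I$. The resampler draws from the law of $W$ given $W^\top W$. By sufficiency, this law does not depend on $\varphi$.

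**(B) Bayesian network.** $X=(1,Z)$, and $Z\in\{0,1\}^{d-1}$ follows a known acyclic graph with unknown conditional probabilities. Thus $Z_j=\xi_l$ with $l=(j,a)$ when the parents of $j$ are in configuration $a$, where the $\xi_l$ are independent Bernoulli variables. For some $p>0$:

- each $\mathbb E\xi_l$ lies in $[p,1-p]$, and each parent configuration has probability at least $p$;
- $pI\preceq\operatorname{Cov}Z\preceq p^{-1}I$;
- the matrix $(\pi_{lj}^{1/4})$ has operator norm at most $1/p$, where $\pi_{lj}$ is the probability that redrawing $\xi_l$ changes $Z_j$.

The resampler lists, for each $l=(j,a)$, the first $m=\lfloor pM/2\rfloor$ values of $Z_j$ observed under configuration $a$. It permutes the lists independently and runs the network $m$ times, using the $i$th entries in run $i$.

For the analysis of (B), generate the sample by reading from infinite i.i.d. lists, and define the resampler from their first $m$ entries. Its rows are then exactly i.i.d. By Chernoff's bound, all these entries are observed except with probability $(d/p)e^{-pM/8}\le e^{-cn}$.

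In all three models $m\ge cM$. Let $\mathcal F$ be generated by the data and, under (B), the lists. Steps 1–3 hold for any resampler with $m\ge cM$.

**Step 1: Normal equations.** With $\Delta=\hat\theta-\theta^\star$, stationarity of (1) reads

$$H\Delta=D,\qquad H=(1-\lambda)P_nxx^\top+\lambda\tilde Pxx^\top,\qquad D=P_nx(\varepsilon-\lambda r)+\lambda\tilde Pxr .$$

**Step 2: Curvature.** By [14, Theorem 5.39], the empirical second-moment matrix of $k\ge Cd$ independent copies of $x$ lies between $I/2$ and $2I$, except with probability $2e^{-ck}$. This applies to the labeled sample and to each resampled matrix. By Markov's inequality, more than half of the $B$ matrices fail with probability at most $4e^{-cm}$.

Hence there is an event $\mathcal E$ of probability at least $1-7e^{-cn}$ on which the required list entries are observed and

$$H\succeq I/4,\qquad |\Delta|\le4|D|. \tag{2}$$

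**Step 3: Decomposition of the score.** Put $b=\beta-\theta^\star$, so that $r=g+x^\top b$. Since $\mathbb Ex\varepsilon=\mathbb Exg=0$,

$$D=(P_n-\mathbb E)x(\varepsilon-\lambda r)+\lambda(\tilde P-\mathbb E)xx^\top b+\lambda\tilde Pxg .$$

All three terms are centered. We have $\mathbb E|x|^4\le Cd^2$ and $\lambda|b|=|\mathbb Ex(\varepsilon-\lambda r)|\le\eta_\lambda$. So the first term has second moment at most $C\eta_\lambda^2d/n$. The same holds for the second, by Jensen's inequality over the $B$ matrices.

For a resampled row $x'$, define

$$\zeta=\mathbb E[x'g(x')\mid\mathcal F].$$

The matrices are i.i.d. given $\mathcal F$, so $\mathbb E|\tilde Pxg-\zeta|^2\le\mathbb E[|x|^2g^2]/q$. Therefore

$$\mathbb E|D-\lambda\zeta|^2\le C\Big(\frac{\eta_\lambda^2d}{n}+\frac{\lambda^2\nu^2d}{q}\Big). \tag{3}$$

Jensen's inequality always gives $\mathbb E|\zeta|^2\le C\nu^2d/M$, the usual unlabeled term. The next three steps remove its factor $d$.

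**Step 4: Bounding $\zeta$ under (G).** A resampled row is $W^\top u$, with $u$ uniform on the unit sphere of $\mathbb R^M$. Let $F$ be a square-integrable vector function with Hermite components $F_k$. For fixed unit vectors $u,u'$, the standard Gaussian vectors $W^\top u$ and $W^\top u'$ have correlation $\langle u,u'\rangle$. Mehler's formula gives

$$\mathbb E\big|\mathbb E_uF(W^\top u)-\mathbb EF\big|^2=\sum_{k\ge1}\mu_k\|F_{2k}\|_2^2,\qquad \mu_k=\mathbb E\langle u,u'\rangle^{2k}=\prod_{i=0}^{k-1}\frac{1+2i}{M+2i}. \tag{4}$$

Take $F=xg$. Multiplication by $x_j$ equals $\partial_j+\partial_j^*$, where $\partial_j$ lowers the Hermite degree by one and $\partial_j^*$ raises it by one. Since $g_1=0$, we get $F_2=\nabla g_3$, and $\|F_2\|_2^2=3\|g_3\|_2^2$. Also $\mu_k\le3/M^2$ for $k\ge2$. Thus

$$\mathbb E|\zeta|^2\le\frac{3\|g_3\|_2^2}{M}+\frac{3\,\mathbb E[|x|^2g^2]}{M^2}\le\frac{C\nu^2}{M}. \tag{5}$$

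**Step 5: Bounding $\zeta$ under (T).** No spectral formula is available here. We combine Fisher information with the Poincaré inequality, a pairing familiar from information-theoretic central limit theorems [15].

Take $x=(1,z)$. Strong log-concavity gives Poincaré constant at most $\kappa$ for $z$ and its product measures. It also makes Lipschitz functions of $z$ sub-Gaussian. Put $S_k=\sum_{i\le k}x_ix_i^\top$. For a bounded measurable tensor-valued function $G$ of a symmetric matrix, define

$$T_kG(A)=\mathbb EG(A+S_k),\qquad\text{so that } T_{k+\ell}=T_kT_\ell.$$

Let $\mathrm D$ denote the derivative along symmetric matrices whose $(1,1)$ entry is zero.

*Smoothing.* We claim that for $k\ge Cd$, $T_kG$ is continuously differentiable along these directions, and

$$\|\mathrm DT_kG\|_\infty\le Ck^{-1/2}\|G\|_\infty. \tag{6}$$

Given such a direction $\Xi$, choose $\Lambda$ with zero first column, $\Lambda+\Lambda^\top=\Xi$ and $|\Lambda|\le|\Xi|$. Let $V$ have rows $x_1,\dots,x_k$, and put $S=V^\top V$. The vector field $VS^{-1}\Lambda$ fixes the first column of $V$ and moves $S$ with velocity $\Xi$. Direct differentiation shows that its divergence is $(k-d-1)\operatorname{tr}(S^{-1}\Lambda)$.

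Let $\Psi$ have rows $(0,\nabla U(z_i))$. For smooth $G$, integration by parts gives

$$\mathrm DT_kG(A)[\Xi]=\mathbb E[G(A+S)\rho],\qquad \rho=\langle VS^{-1}\Lambda,\Psi\rangle-(k-d-1)\operatorname{tr}(S^{-1}\Lambda). \tag{7}$$

To justify this near singular $S$, note that $\mathbb P(|v^\top x|\le t)\le Ct$ for unit $v$, by the Carbery–Wright inequality [16]. Under this condition, [17, Theorem 4] gives $\mathbb P(\lambda_{\min}(S/k)\le t)\le(Ct)^{k/6}$ for $k\ge6d$. So a cutoff near the singular set can be removed, both in (7) and in the Poincaré inequality below. Identity (7) shows that $S$ has a density with integrable weak derivatives, so it extends to bounded measurable $G$. Taking $G=1$ gives $\mathbb E\rho=0$.

Write $\|\cdot\|$ for the operator norm. Since $\nabla U$ is Lipschitz,

$$|\nabla_V\rho|\le C|\Xi|\Big(\|S^{-1}\|\big(\|V\|+\|\Psi\|\big)+\|S^{-1}\|^2\big(\|V\|^2\|\Psi\|+k\|V\|\big)\Big).$$

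The variables $\|V\|/\sqrt k$ and $\|\Psi\|/\sqrt k$ are bounded in $L^{32}$, because both matrices have independent sub-Gaussian rows. So is $k\|S^{-1}\|$, by the lower tail above. The Poincaré inequality yields $\mathbb E\rho^2\le C|\Xi|^2/k$.

By (7) and Cauchy–Schwarz, each coordinate $G_a$ satisfies $|\mathrm DT_kG_a(A)|^2\le(C/k)\,\mathbb EG_a(A+S)^2$. Summing over $a$ proves (6).

*Contractions.* Write $[x^j]$ for the contraction of $j$ tensor slots with $x$. Define

$$a_j(k)=\sup_{\|G\|_\infty\le1}\mathbb E\big|T_kG(xx^\top)[x^j]\big|^2,$$

where the supremum also runs over tensor shapes and choices of slots. Let $k\ge d$. By Jensen's inequality and exchangeability,

$$a_1(k)\le\sup_G\mathbb E\frac1{k+1}\sum_{i\le k+1}\big|G(S_{k+1})[x_i]\big|^2\le\frac{\mathbb E\|S_{k+1}\|}{k+1}\le C.$$

Whenever $|\phi(x)|\le|x|^2+d$, splitting at $|x|^2=Cd$ and using sub-Gaussian tails gives

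$$\mathbb E[|x|^2|\phi|^2]\le Cd\,\mathbb E|\phi|^2+C. \tag{8}$$

Hence $a_2(k)\le Cd$ and $a_3(k)\le Cd^2$. We improve the last bound by recursion.

Let $\ell\ge Cd$ and $\phi=T_{k+\ell}G(xx^\top)[x^2]$. The gradient of $\phi$ in $z$ consists of two single contractions of $T_{k+\ell}G$ and a triple contraction of $2T_k(\mathrm DT_\ell G)$. By (6) and the Poincaré inequality,

$$\mathbb E|\phi-\mathbb E\phi|^2\le C+Ca_3(k)/\ell .$$

Split $\phi[x]=(\mathbb E\phi)[x]+(\phi-\mathbb E\phi)[x]$. By isotropy, the first term has second moment $|\mathbb E\phi|^2\le a_2(k+\ell)\le Cd$. Applying (8) to the second gives

$$a_3(k+\ell)\le Cd+(Cd/\ell)\,a_3(k).$$

Choose $\ell$ to be a constant multiple of $d$ that makes the last coefficient at most $1/2$. Iterating,

$$a_3(k)\le Cd+Cd^2e^{-ck/d}. \tag{9}$$

*Duality.* Here $\zeta=\mathbb E[x_1g(x_1)\mid S_M]$. Let $G=\zeta/|\zeta|$ as a function of $S_M$, set to zero where undefined. Then

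$$\mathbb E|\zeta|=\mathbb E[g\psi],\qquad \psi(x)=\langle x,T_{M-1}G(xx^\top)\rangle .$$

The function $g$ is orthogonal to affine functions of $z$. Applying the Poincaré inequality to $\psi-z^\top\mathbb E\nabla\psi$, and then to $\nabla\psi$, gives

$$\mathbb E|\zeta|\le\kappa\|g\|_2\|\nabla^2\psi\|_2.$$

Up to numerical factors, $\nabla^2\psi$ is a sum of three single contractions of $\mathrm DT_{M-1}G$ and one triple contraction of $\mathrm D^2T_{M-1}G$. Write $M-1=k+2\ell$ with $k,\ell\ge M/4$. By (6), these derivatives equal $T_kG'$ and $T_kG''$, where $\|G'\|_\infty^2\le C/M$ and $\|G''\|_\infty^2\le C/M^2$. So

$$\|\nabla^2\psi\|_2^2\le Ca_1(k)/M+Ca_3(k)/M^2.$$

With (9), this yields

$$\mathbb E|\zeta|\le C\|g\|_2\big(M^{-1/2}+e^{-cM/d}\big). \tag{10}$$

**Step 6: Bounding $\zeta$ under (B).** Two conditionally independent resampled rows share each $\xi_l$ independently with probability $1/m$. So a function $F$ with Hoeffding components $F_A$ satisfies

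$$\mathbb E\big|\mathbb E[F(x')\mid\mathcal F]-\mathbb EF\big|^2=\sum_{A\ne\emptyset}m^{-|A|}\|F_A\|_2^2\le\frac{\|\Phi\|_2^2}m+\frac{\|F\|_2^2}{m^2},$$

where $\Phi=\sum_lc_l(\xi_l-\mathbb E\xi_l)$ is its first-order part. The intercept coordinate of $xg$ contributes at most $\|g\|_2^2/m$. For the other coordinates it suffices, up to a constant, to take $F=zg$ with $z=Z-\mathbb EZ$. Since $\mathbb Eg=0$,

$$\|\Phi\|_2^2=\mathbb E[g\langle z,\Phi\rangle]\le\|g\|_2\sqrt{\operatorname{Var}\langle z,\Phi\rangle}.$$

Redrawing $\xi_l$ changes $\langle z,\Phi\rangle$ by $\langle z-z',\Phi\rangle+\langle z',\Phi-\Phi'\rangle$. The $L^2$ norm of this change is at most $\sum_j\pi_{lj}^{1/4}\|\Phi_j\|_4+C|c_l|$. The $\xi_l$ have variances bounded below, so $\|\Phi_j\|_4\le C\|\Phi_j\|_2$ and $\sum_l|c_l|^2\le C\|\Phi\|_2^2$.

The Efron–Stein inequality now gives $\operatorname{Var}\langle z,\Phi\rangle\le C\|\Phi\|_2^2$. Hence $\|\Phi\|_2\le C\|g\|_2$, and

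$$\mathbb E|\zeta|^2\le C\nu^2\Big(\frac1m+\frac d{m^2}\Big)\le \frac{C\nu^2}M. \tag{11}$$

**Step 7: Final bound.** Combining (2) and (3) with (5), (10) or (11) proves the following.

**Theorem 1.** *Under (A1)–(A3), for every $N\ge0$ and $B\ge1$, there is an event $\mathcal E$ of probability at least $1-7e^{-cn}$ such that*

$$\mathbb E\big[\|\hat\theta-\theta^\star\|_\Sigma\mathbf 1_{\mathcal E}\big]\le C\left[\eta_\lambda\sqrt{\frac dn}+\lambda\nu\left(\sqrt{\frac dq}+\frac1{\sqrt{n+N}}+e^{-cM/d}\right)\right].$$

*The exponential term can be dropped under (G) and (B), and under (T) when $M\ge Cd\log(2d)$.*

Under (T) this is a statistical guarantee. We make no claim about the cost of conditional sampling.

**Protection against a wrong design model.** Suppose the bounds $\eta\le\sigma$ are known, and take $\lambda=1$. Then $\eta_1\le\eta$ and $\nu\le\|r\|_4+C|b|\le C\sigma$. Let $\hat\theta_0$ be ordinary PPI and put $t=A(\eta\sqrt{d/n}+\sigma\sqrt{d/M})$. Report $\hat\theta$ if $P_n(X^\top(\hat\theta-\hat\theta_0))^2\le t^2$, and $\hat\theta_0$ otherwise.

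By Steps 2–3 and Markov's inequality, each of the following holds with probability at least $1-C/A-Ce^{-cn}$. Under (A1)–(A2) alone, the error is at most $3t$. Under (A1)–(A3), the reported estimate is $\hat\theta$.

## 3 Finite-Sample Bound with Fewer Observations than Features

**Assumptions.** Let $X\sim N(0,\Sigma)$, $\nu<\infty$ and $M\ge3$. The dimension is arbitrary, so $W^\top W$ may be singular.

**Step 1: An exact risk formula.** Suppose first that $f$ is $C^1$ with $f,\nabla f\in L^2$, and put $\bar\beta=\mathbb E_u\nabla f(W^\top u)$. Stein's identity gives $\mathbb E\bar\beta=\beta$. In whitened coordinates, the degree-$2k$ component of $\nabla f$ has squared norm $(2k+1)\|f_{2k+1}\|_2^2$. Hence (4) gives

$$\mathbb E\|\bar\beta-\beta\|_\Sigma^2=\sum_{k\ge1}\Big(\prod_{i=0}^{k-1}\frac{3+2i}{M+2i}\Big)\|f_{2k+1}\|_2^2\le\frac{3\|g\|_2^2}{M}. \tag{12}$$

The bound involves neither $d$, nor the conditioning of $\Sigma$, nor the size of $\nabla f$. For $M\le2$ the coefficients in the series are unbounded.

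**Step 2: Replacing gradients by queries.** Now drop smoothness, and assume $\kappa_0I\preceq\Sigma\preceq\kappa_1I$ with $\kappa_0$ known. Rescale so that $\kappa_0=1$, and put $s=(dM)^{-1/2}$. For $i\le q$, draw independent uniform $u_i$ and $z_i\sim N(0,I_d)$. Let $\hat\beta$ be the least squares coefficient of

$$\frac{f(W^\top u_i+\sqrt s\,z_i)-f(W^\top u_i-\sqrt s\,z_i)}{2\sqrt s}$$

on $z_i$. Let $\delta_i$ be the same quotient formed from $g$. Then

$$\hat\beta-\beta=\Big(\frac1q\sum_iz_iz_i^\top\Big)^{-1}v,\qquad v=\frac1q\sum_iz_i\delta_i .$$

**Step 3: Bias and fluctuations.** Let $X'=X+\sqrt s\,z$, and let $\mathcal L$ be its density relative to that of $X$. Then

$$\mathbb E\mathcal L^2=\det(I-s^2\Sigma^{-2})^{-1/2}\le(1-1/M)^{-1/2}\le1+1/M.$$

Since $\mathbb E[z\mid X']=\sqrt s(\Sigma+sI)^{-1}X'$ and $\mathbb E[Xg]=0$,

$$\mathbb Ev=(\Sigma+sI)^{-1}\mathbb E[Xg(\mathcal L-1)].$$

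Hölder's inequality in each direction gives $|\mathbb Ev|\le3^{1/4}\nu/\sqrt M$.

The smooth function $g_s(y)=\mathbb Eg(y+\sqrt s\,z)$ has a square-integrable gradient and satisfies $\|g_s\|_2^2\le\mathbb E[g^2\mathcal L]\le2\nu^2$. Moreover $\mathbb E[v\mid W]=\mathbb E_u\nabla g_s(W^\top u)$. By (12), this conditional mean has total variance at most $6\nu^2/M$.

The remaining Monte Carlo variance is at most $\mathbb E[|z|^2g(X')^2]/(qs)$. We have

$$\mathbb E[|z|^2\mid X']\le d+s|(\Sigma+sI)^{-1}X'|^2.$$

Weighting the law of $X$ by $\mathcal L^2$ gives a centered Gaussian measure of mass at most $2$ and covariance at most $4\Sigma$. Cauchy–Schwarz therefore bounds the Monte Carlo variance by $C\nu^2d/(qs)$.

**Step 4: Final bound.** For $q\ge Cd$, the matrix $q^{-1}\sum_iz_iz_i^\top$ is at least $I/2$ on an event $\mathcal E$ of probability at least $1-2e^{-cq}$. We obtain:

**Theorem 2.** *Let $X\sim N(0,\Sigma)$ with $\kappa_0I\preceq\Sigma\preceq\kappa_1I$ and $\kappa_0$ known. Let $\nu<\infty$, $M\ge3$ and $q\ge C(dM)^{3/2}$. Then, for every $d$, the $2q$-query estimator satisfies*

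$$\mathbb E\big[\|\hat\beta-\beta\|_\Sigma^2\mathbf 1_{\mathcal E}\big]\le C\,\frac{\kappa_1}{\kappa_0}\,\frac{\nu^2}{M}.$$

The difference $\theta^\star-\beta$ is the regression coefficient of $Y-f(X)$. Any estimate of it, for example a sparse one, can be added to $\hat\beta$. Estimating it by zero adds error at most $\|Y-f(X)\|_2$.

## 4 Minimax Rates

**Assumptions.** Fix $0\le\eta\le\sigma$ with $\sigma>0$.- $\mathcal S$ contains all laws and predictors with $\mathbb EX=0$, $K_X\le3$, $\|Y-f(X)\|_4\le\eta$ and $\|\varepsilon\|_4\le\sigma$.
- $\mathcal G\subset\mathcal S$ also requires $X$ to be Gaussian.
- $\mathcal G_0\subset\mathcal G$ also requires $I\preceq\Sigma\preceq2I$.

Let $R$ be the infimum of the $t$ for which some estimator, making at most $Q$ adaptive queries, has $\mathbb P(\|\hat\theta-\theta^\star\|_\Sigma^2>t)\le1/10$ throughout the class.

**Step 1: Upper bounds.** Let $n\ge Cd$. If $Q<2n$, take $\lambda=0$ and make no queries. By (2) and (3), the squared error has order at most $\sigma^2d/n\le3\sigma^2d/(n+Q)$.

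If $Q\ge2n$, take $\lambda=1$ and keep $M'=\min(M,Q-n)$ covariate vectors, including the labeled ones. On $\mathcal G$, use $B=\lfloor(Q-n)/M'\rfloor$ rotations, so that $q\ge Q/4$ and $1/M'\le1/M+2/Q$. On $\mathcal S$, use one row permutation. Theorem 1, Step 3 of Section 2 and Markov's inequality give the upper bounds in Theorem 3(a).

For part (b), use the same estimator if $n\ge Cd$, and the estimator of Theorem 2 otherwise.

**Step 2: A Bayesian bound.** Let $\theta\sim N(0,s^2I_d/\tau)$. Observe $a_i^\top\theta+s\xi_i$, with independent standard normal $\xi_i$ and adaptively chosen $a_i$ satisfying $\sum_i|a_i|^2\le\tau d$.

The posterior is Gaussian, and its precision has trace at most $2\tau d/s^2$. At least half of the eigenvalues of the precision are therefore at most $4\tau/s^2$. By Anderson's inequality, every estimator satisfies

$$\mathbb P\big(|\hat\theta-\theta|^2\ge cs^2d/\tau\big)\ge1/2. \tag{13}$$

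**Step 3: The labeled term.** Put $\omega(y)=\max(1,|y|/\sqrt d)$. Take $X\sim N(0,I)$, $f=0$ and $Y=X^\top\theta+s\omega(X)\xi$, with $s=\eta/4$ and $\tau=n+100d$.

We have $\mathbb E(\omega\xi)^4\le12$, and $|\theta|\le s/2$ with probability at least $0.96$. On that event the instance lies in $\mathcal G_0$. Applying (13) with $a_i=X_i/\omega(X_i)$ gives $R\ge c\eta^2\min(1,d/n)$.

**Step 4: The query term.** Take $X\sim N(0,I)$, $s=\sigma/5$ and $\tau=n+Q$. Let $[y]$ round $y$ to a cubic grid, and attach independent standard normals $\xi_w$ to the grid points. Set

$$f(y)=[y]^\top\theta+s\,\omega([y])\,\xi_{[y]},\qquad Y=f(X).$$

Each label or query supplies at most one new observation of the kind in Step 2, with $|a_i|^2\le d$.

As the mesh tends to zero, $\theta^\star\to\theta$ in probability. Indeed, the total variance of the noise contribution to $\mathbb E_X[Xf]$ is at most $Cs^2d$ times the largest cell probability. By Markov's inequality, the $L^4$ norm in $X$ of $\omega([X])\xi_{[X]}$ is at most $4$ with probability at least $0.94$ on a fine grid.

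So with probability at least $0.9$, the instance lies in $\mathcal G_0$ and $|\theta^\star-\theta|$ is less than half the radius in (13). Hence $R\ge c\sigma^2d/(n+Q)$. If only observed covariates are queried, at most $M$ grid values are revealed, and we may take $\tau=M$.

**Step 5: The Gaussian covariate term.** Let $X$ be Gaussian with $\Sigma=\operatorname{diag}(v,1,\dots,1)$, where $v\in\{1,1+M^{-1/2}\}$. Take $Y=f(X)=(\sigma/2)\sin X_1$. Both instances lie in $\mathcal G_0$, and $\theta_1^\star=(\sigma/2)e^{-v/2}$.

The predictor is the same in both, and the samples have Kullback–Leibler divergence at most $1/4$. Le Cam's two-point bound gives $R\ge c\sigma^2/M$.

**Step 6: The sub-Gaussian covariate term.** Step 5 covers $d=1$, so let $d\ge2$. Put

$$h(t)=\operatorname{sign}(t)\operatorname{sign}\big(\sqrt{2\log2}-|t|\big).$$

For standard normal $(X_1,Z)$, the variable $h(X_1)$ is orthogonal to $1$ and to $X_1$. Set

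$$X=\big(X_1,\;Z+a\,h(X_1)\big),\qquad Y=f(X)=(\sigma/2)h(X_1).$$

For $|a|\le1/2$ this instance lies in $\mathcal S$, with

$$\Sigma=\operatorname{diag}(1,I+aa^\top),\qquad\theta^\star=\frac\sigma2\Big(0,\frac a{1+|a|^2}\Big).$$

Queries carry no information about $a$, and the sample is equivalent to $M$ draws from $N(a,I_{d-1})$. Apply (13) in dimension $d-1$, with $s=1$ and $\tau=M+100d$. The prior gives the ball $|a|\le1/2$ mass at least $0.96$.

On that ball, the map $a\mapsto a/(1+|a|^2)$ has a symmetric Jacobian at least $(12/25)I$. An estimate of $\theta^\star$ therefore gives an estimate of $a$ whose error is at most $C/\sigma$ times as large. So $R(\mathcal S)\ge c\sigma^2d/M$ when $M\ge d$.

**Step 7: Final rates.** Steps 1–6 prove the following.

**Theorem 3.** *The following hold with absolute constants.*

*(a) For $n\ge Cd$ and all $N,Q\ge0$,*

$$R(\mathcal G)\asymp\frac{\eta^2d}n+\frac{\sigma^2d}{n+Q}+\frac{\sigma^2}{n+N},\qquad R(\mathcal S)\asymp\frac{\eta^2d}n+\frac{\sigma^2d}{n+Q}+\frac{\sigma^2d}{n+N}.$$

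*(b) For all $d,n\ge1$, $M\ge3$ and $Q\ge C(dM)^{3/2}$,*

$$R(\mathcal G_0)\asymp\eta^2\min\Big(1,\frac dn\Big)+\frac{\sigma^2}{n+N}.$$

*(c) If estimators may evaluate $f$ only at observed covariates, then $R(\mathcal G_0)\ge c\sigma^2d/(n+N)$.*

We have not determined the smallest query budget that suffices in (b) when $M<d$.

## 5 Finite-Sample Bound for Stratified Designs

**Assumptions.** There are $K$ independently sampled strata with known weights $w_k$ and second moments $\Sigma_k\preceq\gamma\Sigma$, where $\Sigma=\sum_kw_k\Sigma_k$. As in [1], $\mathbb E[X\varepsilon\mid S=k]=0$. Each stratum satisfies (A1), (A2), and either (G) or (B).

Resample within strata and minimize $\sum_kw_kL_k$, with tuning $\lambda_k$ in stratum $k$. Define $\eta_k,\nu_k,q_k,M_k$ within each stratum as before, with $\eta_k$ evaluated at $\lambda_k$.

**Main proof.** On $\mathcal E=\bigcap_k\mathcal E_k$, the Hessian is at least $\Sigma/4$. The stratum scores are independent and centered, so their second moments add. Each is bounded by (3) together with (5) or (11). Finally, $\Sigma^{-1}\preceq\gamma\Sigma_k^{-1}$. This proves:

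**Corollary 4.** *Under these assumptions, $\mathbb P(\mathcal E)\ge1-7\sum_ke^{-cn_k}$ and*

$$\mathbb E\big[\|\hat\theta-\theta^\star\|_\Sigma^2\mathbf 1_{\mathcal E}\big]\le C\gamma\sum_{k=1}^Kw_k^2\left[\frac{\eta_k^2d}{n_k}+\lambda_k^2\nu_k^2\Big(\frac d{q_k}+\frac1{M_k}\Big)\right].$$

For $q_k\ge dM_k$, the factor $d/N_k$ in the stratified bound of [1] becomes $1/(n_k+N_k)$. Strata without unlabeled data are allowed.

## 6 Asymptotic Results: PPI without Unlabeled Data

Assume (G), (A2) and $N=0$, and work in whitened coordinates. Rotations preserve the Gram matrix, so

$$\hat\theta-\theta^\star=(P_nxx^\top)^{-1}\big[P_nx(\varepsilon-\lambda g)+\lambda\tilde Pxg\big].$$

**Asymptotic covariance.** Fix $d$ and let $n,B\to\infty$. Averaging the even quadratic $\nabla g_3$ over rotations gives exactly $P_n\nabla g_3$. By (4), the higher components of $\zeta$ are $O_P(1/n)$. The Monte Carlo error is $o_P(n^{-1/2})$. Hence

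$$\sqrt n(\hat\theta-\theta^\star)\Rightarrow N\Big(0,\operatorname{Cov}\big(x(\varepsilon-\lambda g)+\lambda\nabla g_3\big)\Big).$$

**Equivalent number of covariate vectors.** Take $f=\mathbb E[Y\mid X]$ and $\lambda=1$. The trace of this covariance is

$$\mathbb E[|x|^2(Y-f)^2]+3\|g_3\|_2^2.$$

For ordinary PPI with $n/M$ fixed, the last term is instead $(n/M)\,\mathbb E[|x|^2g^2]$. When $g=(x_1^3-3x_1)/\sqrt6$, the two terms equal $3$ and $(d+6)n/M$. In this example, rotating the $n$ labeled covariates matches ordinary PPI with $n(d+6)/3$ independent covariate vectors.

## References

1. *Finite-Sample Analysis of Prediction-Powered Linear Regression.* Manuscript.
2. A. Angelopoulos, S. Bates, C. Fannjiang, M. Jordan, T. Zrnic. Prediction-powered inference. *Science*, 2023.
3. A. Angelopoulos, J. Duchi, T. Zrnic. PPI++: Efficient prediction-powered inference. arXiv:2311.01453.
4. A. Fisch et al. Stratified prediction-powered inference for hybrid language model evaluation. arXiv:2406.04291.
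5. D. Azriel et al. Semi-supervised linear regression. arXiv:1612.02391.
6. S. Deng, Y. Ning, J. Zhao, H. Zhang. Optimal and safe estimation for high-dimensional semi-supervised learning. *JASA*, 2024.
7. S. Y. Lee, J. K. Kim. Statistical optimality of prediction-powered inference. arXiv:2606.08730.
8. J. Su, Y. Zhou, J. Huang. Prediction-powered regression via calibration: beyond the supervised minimax benchmark. arXiv:2611.30976.
9. S. Ghurye, I. Olkin. Unbiased estimation of some multivariate probability densities and related functions. *Ann. Math. Statist.*, 1969.
10. Ø. Langsrud. Rotation tests. *Stat. Comput.*, 2005.
11. D. Huang, L. Janson. Relaxing the assumptions of knockoffs by conditioning. *Ann. Statist.*, 2020.
12. L. Zhang, L. Janson. Floodgate: inference for model-free variable importance. arXiv:2007.01283.
13. J. Kuntz, F. Crucinio, A. Johansen. Product-form estimators: exploiting independence to scale up Monte Carlo. *Stat. Comput.*, 2022.
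14. R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.
15. O. Johnson, A. Barron. Fisher information inequalities and the central limit theorem. *Probab. Theory Related Fields*, 2004.
16. A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.
17. J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.*, 2022.
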